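# Anchored Bisection: Reaching a Target Sparsity from Stochastic Gradients without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Training to a sparsity budget with a group $\ell_1$ penalty requires a regularization weight that meets the budget. The Bonsai Networks paper identifies such weights, which it calls *stable*, and states almost sure convergence to the smallest one at mean-square rate $O(1/t)$. It assumes strong convexity, local stability, and an unbiased oracle for an order statistic of the gradient. We introduce *anchored bisection*, which finds approximately stable weights without any of these hypotheses. For every smooth convex loss that is bounded below, $t$ stochastic gradients yield an exactly sparse model with mean-square stability residual $\tilde O(\sigma^2/t+L\Delta/t^2)$. Both terms are optimal up to logarithms. A restarted version converges almost surely to the smallest stable weight, at mean-square rate $O(1/t)$, under an error bound. This error bound follows from the earlier hypotheses, and it also holds for almost every small linear perturbation of any coercive smooth convex loss. In that generic case, our leading constant matches a local lower bound up to a polylogarithmic factor independent of $t$.

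## 1 Introduction

A deployed model must fit a memory and latency budget, which structured pruning expresses as a number $\kappa$ of parameter blocks to keep. A group $\ell_1$ penalty removes whole blocks, but the number of survivors is an unknown and possibly non-monotone function of its weight $\lambda$. Several recent methods therefore adjust $\lambda$ during training (Aloradi et al., 2026; Palma et al., 2026).

The paper *Bonsai Networks* (henceforth BN) turns this adjustment into root finding. Its algorithm, ASTRA, alternates soft-thresholding steps with updates that move $\lambda$ toward an order statistic of the current scores. Its main result, Theorem 4, concerns stochastic gradients. The authors list the curvature assumptions and the unbiased order statistic among its limitations.

Both restrictions matter. An order statistic of noisy gradients is generally biased. Without strong convexity, the solution path can jump over the target sparsity, leaving no continuous path to track. Bisection on $\lambda$ then ends with two distant approximate solutions, one sparse and one dense, and interpolating between them need not preserve their accuracy.

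We resolve this by continuing the bisection in other variables. Once $\lambda$ is fixed, we add quadratic terms of doubling curvature and bisect on their centers. Two solver calls per doubling keep one approximate solution on each side of the target, while the growing curvature forces them together.

### Contributions

- We bound the stability residual for every smooth convex loss that is bounded below, using only unbiased gradients of bounded variance (Theorem 1).
- We prove almost sure convergence to the minimal stable regularization at rate $O(1/t)$ under an error bound whose constants the algorithm does not know (Theorem 2).
- We show that this error bound is implied by BN's hypotheses and holds generically without them (Theorem 3).
- We give lower bounds that match up to logarithms, and correct one rate stated in BN (Section 5).

## 2 Preliminaries: Block Soft-Thresholding

Partition the $n$ coordinates into $p$ blocks and fix $1\le\kappa<p$. Singleton blocks give unstructured sparsity. A vector is *sparse* if it has at most $\kappa$ nonzero blocks, and $\tau(z)$ denotes the $(\kappa+1)$-st largest block norm of $z$. For $\lambda\ge0$, put
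$$F(w;\lambda)=f(w)+\lambda\Omega(w),\qquad \Omega(w)=\sum_b\|w_b\|,\qquad [\operatorname{prox}_\lambda z]_b=\Big(1-\frac{\lambda}{\|z_b\|}\Big)_+z_b .$$

**Assumption 1** (Convexity). *The function $f:\mathbb R^n\to\mathbb R$ is convex and $L$-smooth, and $\Delta:=f(0)-\inf f<\infty$.*

**Assumption 2** (Stochastic gradients). *Conditionally on the past, a query at $w$ returns $d$ with $\mathbb E\,d=\nabla f(w)$ and $\mathbb E\|d-\nabla f(w)\|^2\le\sigma^2$.*

These assumptions hold throughout. We write $C$ for absolute constants and set
$$[X]_4=(\mathbb E\|X\|^4)^{1/4},\qquad f_v=f-\langle v,\cdot\rangle,\qquad \Delta(a,\lambda)=F(a;\lambda)-\inf F(\cdot;\lambda).$$
Bounds for a subroutine are conditional on the history at the time of the call.

An *anchored objective* has the form $g=f+\frac\gamma2\|\cdot-a\|^2$, up to a constant, with *curvature* $\gamma\in(0,L]$. A sum of such quadratics is again a single quadratic. Let $x_g=x_g(\lambda)$ minimize $g+\lambda\Omega$. We approximate it by an accelerated method of the type studied by Ghadimi & Lan (2012). Starting from $s_0=x_0$, for $i=1,\dots,m$ set
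$$y_i=\frac{(i-1)x_{i-1}+2s_{i-1}}{i+1},\quad s_i=\frac{\operatorname{prox}_{i\lambda}(B_is_{i-1}+i\gamma a-id_i)}{B_{i+1}},\quad x_i=\frac{(i-1)x_{i-1}+2s_i}{i+1},\tag{1}$$
where $B_i=4L+\gamma i(i-1)/2$ and $d_i$ is a stochastic gradient of $f$ at $y_i$.

To *boost* an estimator, run it three times and keep a member of the closest pair of outputs, an idea due to Nemirovski & Yudin (1983). Let $\mathrm{Solve}(g,\lambda,x_0)$ be the boosted $x_m$. Let $\mathrm{Grad}(x)$ be the boosted average of $m$ stochastic gradients at $x$. The following is proved in Appendix A.2.

**Lemma 1** (Inner solver). *With $R=\|x_0-x_g\|$,*
$$\gamma\,[\mathrm{Solve}(g,\lambda,x_0)-x_g]_4\le\frac{12\sqrt{L\gamma}\,R}{m}+\frac{14\sigma}{\sqrt m},\qquad [\mathrm{Grad}(x)-\nabla f(x)]_4\le\frac{4\sigma}{\sqrt m}.$$

## 3 Method

### 3.1 Stable Regularizations

Fix a positive definite matrix $A$ that is block diagonal with respect to the partition. BN's sparsity gauge is $\psi(w)=\tau(\nabla f(w)-Aw)$. A pair $(w,\lambda)$ is *stable* if $w$ minimizes $F(\cdot;\lambda)$ and $\psi(w)=\lambda$. The target is the least stable weight $\lambda_\star$.

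Beyond our assumptions, BN's Theorem 4 uses the following, which are its Assumptions 1, 2 and 4.

- **(SC)** $f$ is $\mu$-strongly convex, so the minimizer $w(\lambda)$ is unique.
- **(AS)** $\Phi(\lambda):=\psi(w(\lambda))-\lambda$ satisfies $(\lambda-\lambda_\star)\Phi(\lambda)\le-c(\lambda-\lambda_\star)^2$ near $\lambda_\star$, for some $c>0$.
- **(UG)** An unbiased estimate of $\psi(w)$ with bounded variance is available.

To measure stability without a solution path, we use the normal map of Robinson (1992). A *probe* at *level* $\lambda$ is a pair $(z,\lambda)$. It encodes
$$w=\operatorname{prox}_\lambda(z)/L,\qquad u=z-Lw\in\lambda\,\partial\Omega(w).$$
Conversely, any $(w,u)$ with $u\in\lambda\partial\Omega(w)$ is encoded by $z=Lw+u$. The *$g$-residual* of a probe is $\nabla g(w)+u$, and its *$g$-error* is the norm of this vector.

A probe is *sparse* if $\tau(z)\le\lambda$, which holds exactly when $w$ is sparse. It is *dense* if $\tau(z)\ge\lambda$, and *balanced* if it is both. Every probe at level $0$ is dense. For balanced probes, the model and the $f$-residual are
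$$T(z)=\operatorname{prox}_{\tau(z)}(z)/L,\qquad N(z)=\nabla f(T(z))+z-LT(z).$$

**Lemma 2** (Characterization). *For every $A$ and $v$, the map $z\mapsto(T(z),\tau(z))$ is a bijection from $\{z:N(z)=v\}$ onto the stable pairs of $f_v$.*

The proof is in Appendix A.1. Thus every $z$ gives a sparse model that is exactly stable for the loss tilted by $N(z)$. In particular, $w=T(z)$ and $\lambda=\tau(z)$ satisfy
$$\operatorname{dist}(0,\partial F(w;\lambda))\le\|N(z)\|,\qquad|\psi(w)-\lambda|\le\|N(z)\|.\tag{2}$$

### 3.2 Anchored Bisection

Fix integers $K\ge1$ and $m\ge48\cdot2^{K/2}$. Put $P=\lceil\log_2p\rceil$ and $\bar K=K+P$.

We first obtain accurate probes at a given level by recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). Let $g$ have curvature $\gamma=2^{-k}L$, where $k\in\{0,\dots,K\}$. The routine $\mathrm{Probe}(g,\lambda,x)$ sets $g_0=g$ and $c_{-1}=x$, and computes
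$$c_i=\mathrm{Solve}(g_i,\lambda,c_{i-1})\quad(0\le i\le k),\qquad g_{i+1}=g_i+\tfrac{2^i\gamma}2\|\cdot-c_i\|^2\quad(0\le i<k).$$
It returns $(Lc_k-\hat d,\lambda)$, where $\hat d=\mathrm{Grad}(c_k)+\nabla(g_k-f)(c_k)$.

**Lemma 3** (Accuracy of a probe). *This routine uses at most $9mK$ gradients, and its $g$-error satisfies*
$$[\varepsilon]_4\le96\sqrt{L\gamma}\,\|x-x_g\|/m+256K\sigma/\sqrt m .$$

See Appendix A.3 for the proof.

The next algorithm turns a dense probe and a sparse probe into a balanced one. To *insert* a new probe means to overwrite the stored sparse probe if the new one is sparse, and the stored dense probe otherwise.

> **Algorithm 1: Anchored bisection**
>
> **Require:** $g=f+\frac\gamma2\|\cdot-a\|^2$ with $\gamma=2^{-K}L$; a dense probe at level $\lambda^-$; a sparse probe at level $\lambda^+\ge\lambda^-$.
>
> 1. Repeat $\bar K$ times: insert $\mathrm{Probe}(g,\lambda',a)$, where $\lambda'$ is the midpoint of the two stored levels.
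> 2. Let $\lambda$ be the level of the dense probe. Move the sparse probe to level $\lambda$ by scaling its $u$ and keeping its $w$.
> 3. Set $g_0=g$. For $k=0,\dots,K-1$, write $\gamma_k=2^k\gamma$ and $g_{k,c}=g_k+\frac{\gamma_k}2\|\cdot-c\|^2$.
>    - Label each stored probe by its own $w$.
>    - Repeat twice: let $c$ be the midpoint of the two labels, and insert $\mathrm{Probe}(g_{k,c},\lambda,c)$ with label $c$.
>    - Let $c_k$ be the label of the stored probe that was *not* inserted last. Set $g_{k+1}=g_{k,c_k}$.
> 4. Return the first $z$ with $\tau(z)=\lambda$ on the segment from the sparse probe to the dense probe.

A quadratic centered at a probe's own $w$ does not change that probe's residual. The rule for $c_k$ then charges the cost of agreeing on a common center to the newest probe. This prevents errors from compounding (proof in Appendix A.4).

**Lemma 4** (Balancing). *Suppose the input $g$-errors are at most $E$, and $\Delta(a,\cdot)\le D$ on $[\lambda^-,\lambda^+]$. Put $\eta=\sqrt{LD}/m+K\sigma/\sqrt m$. Algorithm 1 uses at most $27m\bar K^2$ gradients. It returns a balanced probe with level in $[\lambda^-,\lambda^+]$, whose $g$-error satisfies*
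$$[\varepsilon]_4\le C\bar K^{5/4}\big(E+2^{-K}(\lambda^+-\lambda^-)+\eta\big).$$

### 3.3 A Rate for Every Convex Loss

> **Algorithm 2: Global search**
>
> **Require:** budget $t$; smoothness constant $L$.
>
> 1. Set $\ell=\lceil\log_2(pt)\rceil$, $m=\lfloor t/(130\ell^2)\rfloor$, $K=\lfloor2\log_2(m/48)\rfloor$ and $g=f+\frac{2^{-K}L}2\|\cdot\|^2$.
> 2. Compute $\hat d=\mathrm{Grad}(0)$. Probe number $\ell$ is $(-\hat d,\|\hat d\|)$, which has $w=0$. For $0\le i<\ell$, probe number $i$ is $\mathrm{Probe}(g,i\|\hat d\|/\ell,0)$.
> 3. Let $i\ge1$ be least such that probe $i$ is sparse. Run Algorithm 1 on probes $i-1$ and $i$.

**Theorem 1** (Residual rate). *Under Assumptions 1 and 2, let $t$ be large enough that $m\ge96$. Algorithm 2 uses at most $t$ stochastic gradients, and its output $z_t$ satisfies*
$$\mathbb E\|N(z_t)\|^2\le C\log^7(pt)\Big(\frac{\sigma^2}t+\frac{L\Delta}{t^2}\Big).$$

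See Appendix A.5 for the proof. The model $w_t=T(z_t)$ is always sparse, and (2) bounds both defects in the definition of stability. None of (SC), (AS) or (UG) is used.

### 3.4 Convergence to the Minimal Stable Regularization

To pass from a small residual to a small distance, we use an error bound.

**Definition** (Regularity). *The loss is regular with modulus $\Gamma\ge1$ if there are $r>0$ and a zero $z_\star$ of $N$ such that, with $\lambda_\star=\tau(z_\star)$:*

- **(R1)** *$\|z-z_\star\|\le\Gamma\|N(z)\|$ whenever $\tau(z)\le\lambda_\star+r$ and $\|N(z)\|\le r$;*
- **(R2)** *some minimizer of $F(\cdot;\lambda_\star+r)$ is sparse.*

By (R1) and Lemma 2, $\lambda_\star$ is indeed the least stable weight. Put $w_\star=T(z_\star)$. Larger stable weights may exist, and minimizers need not be unique.

We remove the logarithms of $t$ by restarting on shrinking balls, a device used for convex minimization by Juditsky & Nesterov (2014).

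> **Algorithm 3: Restarted search**
>
> **Require:** budget $t$; smoothness constant $L$; noise bound $\sigma>0$.
>
> 1. Run Algorithm 2 with budget $\lfloor t/2\rfloor$. Let $\bar z$ be the projection of its output onto the ball of radius $\log t$ about $0$.
> 2. For $j=j_t,j_t-1,\dots,1$, where $j_t=\lfloor\frac13\log_2t\rfloor$:
>    - Set $\rho_j=2^j\sigma/\sqrt t$, $K=j+P$, $m=\lfloor t/(200j^2\bar K^2)\rfloor$, $a=T(\bar z)$ and $g=f+\frac{2^{-K}L}2\|\cdot-a\|^2$.
>    - Call $\mathrm{Probe}(g,\lambda^\pm,a)$ at $\lambda^\pm=(\tau(\bar z)\pm2\rho_j)_+$.
>    - If the lower probe is dense and the upper one sparse, run Algorithm 1. Replace $\bar z$ by the projection of the result onto the ball of radius $\rho_j$ about $\bar z$.
> 3. Return $z_t=\bar z$, $w_t=T(z_t)$ and $\lambda_t=\tau(z_t)$.

**Theorem 2** (Convergence to $\lambda_\star$). *Under Assumptions 1 and 2, let $f$ be regular with modulus $\Gamma$. For large $t$, Algorithm 3 uses at most $t$ stochastic gradients, and*
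$$\limsup_{t\to\infty}\;t\,\mathbb E\|z_t-z_\star\|^2\le C\,\Gamma^2\sigma^2\log^9(2p\Gamma).$$
*In particular, $w_t$ is sparse and*
$$\mathbb E\big[\|w_t-w_\star\|^2+|\lambda_t-\lambda_\star|^2\big]=O(1/t).$$
*Running the algorithm with successive budgets $2^i$ and reporting the last finished output gives a single sequence with these rates. That sequence converges almost surely to $(w_\star,\lambda_\star)$.*

The proof is in Appendix A.6.

Call $f$ *nondegenerate* if it is coercive and regular, the block norms of $z_\star$ are distinct and positive, $N$ has an invertible derivative $J$ at $z_\star$, and the modulus can be taken to be $\Gamma=2\|J^{-1}\|$.

**Theorem 3** (When regularity holds).

*(a) Conditions (SC) and (AS) imply regularity.*

*(b) Under Assumption 1, $f_v$ is nondegenerate for Lebesgue-almost every $v$ such that $f_v$ is bounded below. If $f$ is coercive, this includes almost every sufficiently small $v$.*

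See Appendix A.7 for the proof.

By (a), Theorem 2 covers every loss treated by BN's Theorem 4, without (UG). It also gives BN's tracking bound $\mathbb E\|w_t-w(\lambda_t)\|^2=O(1/t)$, since $w(\cdot)$ is then Lipschitz. By (b), neither (SC) nor (AS) is needed for a generic loss.

## 4 Related Work

**Sparsity Control.** The gauge, stable regularizations and the target $\lambda_\star$ come from BN, which also notes that bisection on $\lambda$ works with exact gradients under (SC). Liu et al. (2022) characterize the weights that give a prescribed sparsity. Thresholding at an order statistic, as $T$ does, was analyzed by Maleki (2009) for incoherent least squares.

**Two-Time-Scale Approximation and Root Finding.** Chandak (2025) proves an $O(1/t)$ rate for Lipschitz two-time-scale schemes when the fast map and the reduced slow map are contractions. Singh et al. (2026) replace slow contraction by a Lyapunov condition but keep a contractive fast map. Li et al. (2026) allow a Polyak–Łojasiewicz lower level. Karp & Kleinberg (2007) and Yu et al. (2025) study noisy bisection for a directly observed scalar function with one crossing. In our setting the function $\Phi$ is not observed, may have many roots, and may fail to be single-valued.

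**Making Gradients Small.** Recursive regularization gives near-optimal residuals for one fixed convex or monotone problem (Allen-Zhu, 2018; Foster et al., 2019; Ji et al., 2026). Davis et al. (2021) combine a similar continuation with boosting. Lemmas 1 and 3 adapt these known techniques. They do not solve $N(z)=0$, since $N$ need not be monotone; the new step is Algorithm 1. Proving nondegeneracy through linear tilts is classical (see Drusvyatskiy & Lewis, 2011). Theorem 3 must additionally show that the first stable pair is unique and is followed by sparse solutions.

## 5 Examples and Lower Bounds

### 5.1 Two Examples

In both examples $n=p=2$ and $\kappa=L=1$.

**A path that jumps.** Let $f(w)=\frac12(w_1-2)^2+H(w_2-5)$, where $H$ is the Huber loss with threshold $1$. The minimizer is $(2-\lambda,5-\lambda)$ for $\lambda<1$ and $(2-\lambda,0)$ for $1<\lambda<2$. At $\lambda_\star=1$ the minimizers form the segment $\{1\}\times[0,4]$, so BN's hypotheses fail. However, $f$ is coercive, $z_\star=(2,1)$ is the only zero of $N$ with $\tau\le1$, and $N(z)=z-z_\star$ near it. Hence $f$ is regular and Theorem 2 applies.

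**A correction to BN.** BN's Theorem 4 also asserts $\mathbb E|\lambda_t-\lambda_\star|^2=O(\beta_t)$ for steps $\beta_t\asymp1/(t\log^qt)$ with $q>1/2$. This assertion is false. Take $f(w)=\frac12\|w-(2,1)\|^2$, $A=I$ and exact oracles, so that $\psi\equiv1=\lambda_\star$ and all the hypotheses hold. From $\lambda_0=0$ with all $\beta_t<1$, the update $\lambda_{t+1}=(1-\beta_t)\lambda_t+\beta_t\psi(w_t)$ gives
$$1-\lambda_t=\prod_{s<t}(1-\beta_s)=t^{-o(1)}.$$
We therefore compare with the $O(1/t)$ rate announced in BN's abstract.

### 5.2 Optimality

**Theorem 4** (Lower bounds). *The following hold for all large $t$ and every method using $t$ stochastic gradients.*

*(a) Let $f$ be nondegenerate and $\sigma>0$. There are a Gaussian oracle of variance $\sigma^2$ and a tilt with $\|v\|=\sigma/\sqrt t$ such that, on $f$ or on $f_v$, the mean-square distance to the corresponding zeros of least level is at least $\Gamma^2\sigma^2/(256t)$. An analogous $\Omega(1/t)$ bound holds for estimating $\lambda_\star$.*

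*(b) Let $n=p=2$, $\kappa=\sigma=1$ and $L=3$. For a Gaussian oracle and some $\frac14$-strongly convex $L$-smooth loss, the output satisfies $\mathbb E\|N(z)\|^2\ge(\log t)/(Ct)$.*

The proof is in Appendix A.8. Part (a) shows that Theorem 2 has the best locally uniform order in $t$, and the right constant up to its logarithmic factor. Part (b) shows that Theorem 1 needs a logarithm even under (SC).

The second term in Theorem 1 is also necessary. Foster et al. (2019) consider $L$-smooth convex $\phi$ in arbitrary dimension with $\phi(0)-\min\phi\le\Delta$. For $\epsilon\le\sqrt{L\Delta/8}$, they show that a method without internal randomization needs
$$\Omega\big(\sqrt{L\Delta}/\epsilon+\sigma^2\epsilon^{-2}\log(L\Delta/\epsilon^2)\big)$$
queries to guarantee $\mathbb E\|\nabla\phi\|\le\epsilon$. Take $f(x,y)=\phi(x)$ with two blocks and $\kappa=1$. A balanced probe has $\|u_x\|=\|u_y\|$ and $N_y=u_y$, so $\|\nabla\phi(x)\|\le\|N_x\|+\|N_y\|$. Their bound therefore applies to our problem.

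## 6 Conclusion and Discussion

Convexity and smoothness suffice to find a stable regularization from stochastic gradients. Up to logarithms, doing so costs no more than making one convex gradient small. For generic losses, the minimal stable regularization is reached at the parametric rate.

**Limitations and future work.** Our guarantees concern a multistage algorithm, rather than BN's single-loop recursion, and its intermediate iterates may be dense. Theorem 2 is asymptotic, and its onset can be very late when $r$ is small. The logarithmic exponents are not optimized, and we report no experiments. Like BN's analysis, ours uses one weight $\lambda$. Nonconvex losses and separate weights for several groups are not treated.

## A Proofs

### A.1 Preliminaries and Proof of Lemma 2

**(F1)** If $g$ is convex and $2L$-smooth, cocoercivity shows that $w\mapsto Lw-\nabla g(w)$ is $L$-Lipschitz. The residual equals $z-(Lw-\nabla g(w))$, so it is $2$-Lipschitz in $z$ at a fixed level.

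**(F2)** Let $g$ have curvature $\gamma$. The probe $z_g=Lx_g-\nabla g(x_g)$ has zero $g$-residual. By strong monotonicity and (F1), a probe at the same level with $g$-error $\varepsilon$ satisfies
$$\gamma\|w-x_g\|\le\varepsilon,\qquad\|z-z_g\|\le(1+L/\gamma)\varepsilon .$$

**(F3)** Comparing objective values at $x_g$ and $a$ gives $\gamma\|x_g-a\|\le\sqrt{2\gamma\Delta(a,\lambda)}$. The $f$-error of the probe in (F2) is therefore at most
$$\varepsilon+\gamma\|w-a\|\le2\varepsilon+\sqrt{2\gamma\Delta(a,\lambda)} .$$

**(F4)** Let $g'=g+\frac\gamma2\|\cdot-c\|^2$. Comparing objective values gives $\|x_{g'}-c\|\le\|x_g-c\|$. Applying (F2) for $g'$ to the probe $z_g$ gives $\|x_{g'}-x_g\|\le\frac12\|x_g-c\|$.

**(F5)** The map $\tau$ is $1$-Lipschitz. Also, $\operatorname{prox}_\lambda z$ is $1$-Lipschitz in $z$ and $\sqrt p$-Lipschitz in $\lambda$. Hence $T$ is $(2\sqrt p/L)$-Lipschitz and $N$ is Lipschitz.

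**Lemma A.1** (Removing anchors). *Let $g_i$ have curvature $\gamma_i=2^i\gamma_0$, with $g_{i+1}=g_i+\frac{\gamma_i}2\|\cdot-c_i\|^2$ for $i<k$. At a fixed level, put $e_i=\gamma_i\|c_i-x_{g_i}\|$. A probe with $g_k$-error $\varepsilon$ has $g_0$-error at most $2\varepsilon+2\sum_{i<k}e_i$.*

*Proof.* By (F2) and (F4),
$$\|w-c_i\|\le\frac\varepsilon{\gamma_k}+\sum_{l=i}^{k-1}\frac{e_l}{\gamma_{l+1}}+\frac{e_i}{\gamma_i}.$$
Multiply by $\gamma_i$ and sum, using $\sum_{i\le l}\gamma_i\le\gamma_{l+1}$. This gives $\|\nabla g_k(w)-\nabla g_0(w)\|\le\varepsilon+2\sum_{i<k}e_i$. $\square$

*Proof of Lemma 2.* Let $u\in\lambda\partial\Omega(w)$. If $w_b\ne0$, the inner product of $(u+Aw)_b$ with $w_b/\|w_b\|$ exceeds $\lambda$. If $w_b=0$, then $\|(u+Aw)_b\|=\|u_b\|\le\lambda$. The numbers of block norms above and equal to $\lambda$ are thus independent of $A$. Hence $\tau(u+Aw)-\lambda$ and $\tau(u+Lw)-\lambda$ have the same sign.

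It follows that $(w,\lambda)$ is stable for $f_v$ exactly when $u=-\nabla f_v(w)$ lies in $\lambda\partial\Omega(w)$ and the probe $z=Lw+u$ is balanced. $\square$

### A.2 Proof of Lemma 1

Write $\varphi=\frac\gamma2\|\cdot-a\|^2+\lambda\Omega$, $G=f+\varphi-\min(f+\varphi)$, $W_i=i(i+1)/2$ and $\xi_i=d_i-\nabla f(y_i)$. We have $x_i-y_i=(i/W_i)(s_i-s_{i-1})$ and $i^2\le2W_i$. Smoothness of $f$ and convexity of $f$ and $\varphi$ give
$$W_iG(x_i)\le W_{i-1}G(x_{i-1})+i\big[\langle\nabla f(y_i),s_i-x_g\rangle+\varphi(s_i)-\varphi(x_g)\big]+L\|s_i-s_{i-1}\|^2 .$$
The point $s_i$ in (1) minimizes the $B_{i+1}$-strongly convex function $i\langle d_i,\cdot\rangle+i\varphi+\frac{B_i}2\|\cdot-s_{i-1}\|^2$. Therefore
$$i\big[\langle d_i,s_i-x_g\rangle+\varphi(s_i)-\varphi(x_g)\big]\le\tfrac{B_i}2\|s_{i-1}-x_g\|^2-\tfrac{B_{i+1}}2\|s_i-x_g\|^2-\tfrac{B_i}2\|s_i-s_{i-1}\|^2 .$$
Let $V_i=W_iG(x_i)+\frac{B_{i+1}}2\|s_i-x_g\|^2$. Since $B_i/2-L\ge B_i/4$, Young's inequality gives
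$$V_i\le V_{i-1}-i\langle\xi_i,s_{i-1}-x_g\rangle+i^2\|\xi_i\|^2/B_i .$$
The middle term has mean zero, and $B_i\ge\gamma i^2/3$. Hence $\mathbb EV_m\le2LR^2+3m\sigma^2/\gamma$. By strong convexity,
$$\gamma^2\,\mathbb E\|x_m-x_g\|^2\le8L\gamma R^2/m^2+12\sigma^2/m .$$

Now suppose three successive runs have errors $e_1,e_2,e_3$ with conditional second moments at most $b^2$. Let $e$ be the median error. The closest pair is at distance at most $2e$ and contains a point of error at most $e$. So the boosted error is at most $3e$. Moreover,
$$\mathbb Ee^4\le\sum_{i<j}\mathbb E\,e_i^2e_j^2\le3b^4 .$$
Thus the boosted error has $[\cdot]_4\le3^{5/4}b\le4b$. Both claims follow. $\square$

### A.3 Proof of Lemma 3

The cost is $3m(k+2)\le9mK$. Put $e_i=2^i\gamma\|c_i-x_{g_i}\|$, $R=\|x-x_g\|$ and $s=14\sigma/\sqrt m$. Lemma 1, (F4) and $m\ge48\sqrt{L/\gamma}$ give
$$[e_0]_4\le12\sqrt{L\gamma}\,R/m+s,\qquad[e_{i+1}]_4\le\tfrac12[e_i]_4+s .$$
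Hence $\sum_{i\le k}[e_i]_4\le24\sqrt{L\gamma}\,R/m+2(k+1)s$.

Let $\zeta=\|\hat d-\nabla g_k(c_k)\|$. Since $g_k$ has curvature $L$, (F1) gives $\|z-z_{g_k}\|\le e_k+\zeta$. The $g_k$-error is therefore at most $2(e_k+\zeta)$. By Lemma A.1, $\varepsilon\le4\sum_{i\le k}e_i+4\zeta$. Conclude using $[\zeta]_4\le4\sigma/\sqrt m$ and $k+1\le2K$. $\square$

### A.4 Proof of Lemma 4

There are $\bar K+2K\le3\bar K$ calls, which gives the cost. One stored probe is always sparse and the other dense, so the point in Step 4 exists by continuity of $\tau$.

**Steps 1 and 2.** By Lemma 3 and (F3), each call in Step 1 has error with $[\cdot]_4\le C\eta$. The maximum of these errors has $[\cdot]_4\le C\bar K^{1/4}\eta$. Subgradients of $\Omega$ have norm at most $\sqrt p\le2^P$, so Step 2 changes $u$ by at most $2^{-K}(\lambda^+-\lambda^-)$. Let $E_k$ be the larger $g_k$-error of the two stored probes after $k$ rounds of Step 3. Then
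$$[E_0]_4\le E+2^{-K}(\lambda^+-\lambda^-)+C\bar K^{1/4}\eta.\tag{3}$$

**Step 3.** By (F2), the two initial labels in round $k$ lie within $E_k/\gamma_k$ of $x_{g_k}$. So do all later labels of that round, because they are convex combinations. After two bisections, the labels differ by at most $E_k/(2\gamma_k)$.

Measure each probe's error against $g_{k,c}$, where $c$ is its own label. For an old probe this equals its $g_k$-error, because $c=w$. For the two new probes, call these errors $\varepsilon_1$ and $\varepsilon_2$. Passing to $g_{k+1}$ changes only the label of the last probe, and so changes its residual by at most $E_k/2$. Consequently
$$E_{k+1}\le\max\{E_k,\ \varepsilon_1,\ \varepsilon_2+E_k/2\}\le\max\{E_k,\ \varepsilon_1,\ 2\varepsilon_2\}.\tag{4}$$

By (F4), each call starts within $E_k/\gamma_k$ of its target. Conditionally on the past, Lemma 3 gives
$$[\varepsilon_i]_4\le\frac{96\sqrt{2L/\gamma_k}}m\,E_k+256\eta\le3\cdot2^{-k/2}E_k+256\eta .$$
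With $M_k=\max_{i\le k}E_i$, inequality (4) yields
$$\mathbb EM_{k+1}^4\le(1+C4^{-k})\,\mathbb EM_k^4+C\eta^4 .$$
The product $\prod_k(1+C4^{-k})$ converges, so
$$[M_K]_4\le C\big([E_0]_4+K^{1/4}\eta\big).\tag{5}$$

**Step 4.** The curvature of $g_K$ is $L$. By (F2), both probes lie within $2E_K$ of $z_{g_K}$, and so does the segment between them. By (F1), the output has $g_K$-error at most $4E_K$. Lemma A.1, with $e_k\le E_k$, bounds its $g$-error by $(2K+8)M_K$. Combine this with (3) and (5). $\square$

### A.5 Proof of Theorem 1

Since $\bar K\le2\ell$, the cost is at most $3m+18m\ell^2+108m\ell^2\le t$. Probe $\ell$ is sparse, so the index $i$ exists. Probe $i-1$ either has level $0$ or is not sparse, so it is dense.

Take $D=\Delta$ in Lemma 4, which is valid because $\Delta(0,\lambda)\le\Delta$. Then
$$\eta\le C\ell^2\big(\sqrt{L\Delta}/t+\sigma/\sqrt t\big).$$
Let $E$ be the largest $g$-error on the grid. The error of probe $\ell$ is $\|\hat d-\nabla f(0)\|$, so Lemmas 1 and 3 give $[E]_4\le C\ell^{1/4}\eta$.

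We also have $2^{-K}\le C/m^2$ and
$$\lambda^+-\lambda^-\le\|\hat d\|\le\|\nabla f(0)\|+E\le\sqrt{2L\Delta}+E.$$
By Lemma 4, the $g$-error $\varepsilon$ of the output satisfies
$$[\max\{E,\varepsilon\}]_4\le C\ell^{7/2}\big(\sqrt{L\Delta}/t+\sigma/\sqrt t\big).\tag{6}$$
Finally, (F3) gives $\|N(z_t)\|\le2\varepsilon+C\sqrt{L\Delta}/m$. $\square$

### A.6 Proof of Theorem 2

**Lemma A.2** (Localization). *Let $f$ be regular and $g=f+\frac\gamma2\|\cdot-a\|^2$ with $0<\gamma\le L/(4\Gamma\sqrt p)$. Consider a probe $(z,\lambda)$ with $g$-error $\varepsilon$ such that*
$$\lambda\le\lambda_\star+r,\qquad2\varepsilon+\sqrt{2\gamma\Delta(a,\lambda)}\le r .$$
*Put $\delta=2\Gamma(\varepsilon+\gamma\|a-w_\star\|)$.*

*(i) If the probe is balanced, then $\|z-z_\star\|\le\delta$.*

*(ii) If $|\lambda-\lambda_\star|>\delta$, then $\tau(z)-\lambda$ is nonzero and has the sign of $\lambda_\star-\lambda$.*

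*Proof.* (i) By (F3), $\|N(z)\|\le r$. Then (R1) and (F5) give
$$\|z-z_\star\|\le\Gamma\big(\varepsilon+\gamma\|a-w_\star\|+\gamma\|T(z)-w_\star\|\big)\le\tfrac12\delta+\tfrac12\|z-z_\star\| .$$

(ii) For each $(\gamma,a,v,\lambda)$ with $\gamma>0$, exactly one probe at level $\lambda$ has $g$-residual $v$. Its $w$ minimizes $g-\langle v,\cdot\rangle+\lambda\Omega$. By strong convexity, this probe depends continuously on the four parameters, and so does its gap $\tau(z)-\lambda$. By (i), the gap cannot vanish while the hypotheses hold and $|\lambda-\lambda_\star|>\delta$.

First move $(\gamma,v)$ linearly to $(\gamma',0)$, for a small $\gamma'\in(0,\gamma]$. The hypotheses persist and $\delta$ does not increase.

Next move $(a,\lambda)$ linearly to $(a,0)$ if $\lambda<\lambda_\star$. Otherwise move it to $(w^+,\lambda_\star+r)$, where $w^+$ is the minimizer from (R2). Along this segment $|\lambda-\lambda_\star|$ does not decrease, while $\Delta(a,\lambda)$ and $\|a-w_\star\|$ stay bounded. For small enough $\gamma'$, the gap therefore never vanishes.

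In the first case the final probe has level $0$, so its gap is nonnegative. In the second it has $w=w^+$, so its gap is nonpositive. $\square$

We now prove the theorem. Throughout, $t$ is large in terms of $f,L,p,\sigma$.

**Budget.** Every stage has $m\ge48\cdot2^{K/2}$, because $2^K=O(t^{1/3})$ and $m\ge t/\mathrm{polylog}\,t$. Stage $j$ costs at most $45m\bar K^2\le45t/(200j^2)$. These costs sum to less than $t/2$.

**Initialization.** Note that $\rho_{j_t}\asymp\sigma t^{-1/6}$. By (6) and Markov's inequality, the event $\mathcal G=\{\max\{E,\varepsilon\}\le\rho_{j_t}/(4\Gamma)\}$ fails with probability $O(t^{-4/3}\log^{14}t)$.

In Algorithm 2 we have $a=0$ and $\gamma=O(\ell^4/t^2)$. On $\mathcal G$, Lemma A.2 thus applies, with $\delta\le\rho_{j_t}\le r/2$, to each grid or output probe of level at most $\lambda_\star+r$. The grid spacing is at most $(\|\nabla f(0)\|+E)/\ell\le r/2$.

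Either the whole grid lies in $[0,\lambda_\star+r]$, or some grid level lies in $(\lambda_\star+r/2,\lambda_\star+r]$ and its probe is sparse by (ii). In both cases the output level is at most $\lambda_\star+r$. By (i), the output lies within $\rho_{j_t}$ of $z_\star$. Projection preserves this, since $\|z_\star\|\le\log t$.

The projections also ensure that $\|z_t-z_\star\|=O(\log t)$ always. So the complement of $\mathcal G$ contributes $o(1/t)$ to the mean-square error.

**One stage.** Suppose stage $j$ begins with $\|\bar z-z_\star\|\le\rho_j$. Say that it *fails* if it ends with $\|\bar z-z_\star\|>\rho_j/2$. We claim that, conditionally on the past,
$$\mathbb P(\text{failure})\le\min\{1,\ C\Gamma^4(j+2P)^{17}16^{-j}\}.\tag{7}$$
We may assume $2^j\ge16\Gamma$, since otherwise (7) is trivial for $C\ge16^4$. Then $\gamma\le L/(16\Gamma p)$, and (F5) gives $\gamma\|a-w_\star\|\le\rho_j/(8\Gamma)$.

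All levels used lie within $3\rho_j\le r$ of $\lambda_\star$. The function $\lambda\mapsto\inf F(\cdot;\lambda)$ is finite, concave and nondecreasing on $[0,\infty)$, hence lower semicontinuous. Therefore $\Delta(a,\lambda)\to0$ as $(a,\lambda)\to(w_\star,\lambda_\star)$. Since $\rho_j\le\rho_{j_t}\to0$, we may take $D=r^2/(8L)$ in Lemma 4, uniformly in $j$.

Suppose the two endpoint errors are at most $\rho_j/(8\Gamma)$. Then Lemma A.2 applies with $\delta\le\rho_j/2$. The upper level is at least $\lambda_\star+\rho_j$, so that probe is sparse. The lower level is $0$ or at most $\lambda_\star-\rho_j$, so that probe is dense. Hence Algorithm 1 is run.

If its output error is also at most $\rho_j/(8\Gamma)$, the output lies within $\rho_j/2$ of $z_\star$. Projection onto a ball containing $z_\star$ preserves this, and the stage does not fail.

Here $\eta\le C\bar K^3\sigma/\sqrt t$ and $2^{-K}(\lambda^+-\lambda^-)\le4\sigma/\sqrt t$. Set the output error to $0$ if Algorithm 1 is not run. By Lemmas 3 and 4, all three errors have $[\cdot]_4\le C\bar K^{17/4}\sigma/\sqrt t$. Since $\bar K=j+2P$, Markov's inequality proves (7).

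**Summation.** On $\mathcal G$, if no stage fails, the final error is at most $\sigma/\sqrt t$. If the first failure is at stage $j$, the final error is at most $\rho_j+\sum_{i\le j}\rho_i\le3\rho_j$. Hence
$$t\,\mathbb E\|z_t-z_\star\|^2\le\sigma^2\Big(1+9\sum_{j\ge1}\min\{4^j,\ C\Gamma^4(j+2P)^{17}4^{-j}\}\Big)+o(1).$$
Let $\Lambda=\log_2(2p\Gamma)$ and split the sum at $j_0=\lceil\log_2(\Gamma\Lambda^{17/4})\rceil$. Since $j_0+2P\le C\Lambda$, each part is at most $C\Gamma^2\Lambda^{17/2}$. This proves the first bound, and (F5) gives the second.

Finally, $\mathbb E\|z_{2^i}-z_\star\|^2$ is summable in $i$, which gives almost sure convergence. The last finished run has used a constant fraction of the elapsed budget, so the rates are preserved. $\square$

### A.7 Proof of Theorem 3

**(a)** Rescaling the optimal subgradient and using strong monotonicity shows that $w(\cdot)$ is $(\sqrt p/\mu)$-Lipschitz. So $\Phi$ is continuous, and it has no zero below $\lambda_\star$. With (AS) and compactness, this gives $r,c'>0$ such that $\Phi(\lambda_\star+r)<0$ and
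$$|\Phi(\lambda)|\ge c'|\lambda-\lambda_\star|\quad\text{on }[0,\lambda_\star+r].$$
The first property gives (R2), by the sign identity in the proof of Lemma 2.

Let $\lambda=\tau(z)\le\lambda_\star+r$, $w=T(z)$ and $v=N(z)$. Strong monotonicity gives $\|w-w(\lambda)\|\le\|v\|/\mu$. Since $\psi$ is $(L+\|A\|)$-Lipschitz, (2) yields
$$c'|\lambda-\lambda_\star|\le|\Phi(\lambda)|\le\big(1+(L+\|A\|)/\mu\big)\|v\| .$$
Thus $\|w-w_\star\|=O(\|v\|)$. By (F1), $\|z-z_\star\|\le L\|w-w_\star\|+\|v\|$, which proves (R1).

**(b)** *Choice of tilt.* A Lipschitz map $\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere and maps null sets to null sets. It also maps the set where its derivative is singular to a null set. These facts follow from Rademacher's theorem and the area formula (Evans & Gariepy, 1992, Chapter 3).

Hence, for almost every $v$, each point of $N^{-1}(v)$ has distinct positive block norms, and $N$ has an invertible derivative there. The set $\{v:\inf f_v>-\infty\}$ is convex, so its boundary is null and we may take $v$ in its interior. Rename $f_v$ as $f$ and $N-v$ as $N$. Interiority gives $f(w)\ge2r_0\|w\|-b_0$ for some $r_0>0$ and $b_0$.

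*Compactness.* If $\|N(z)\|\le r_0$, optimality of $w=T(z)$ for the tilted problem gives $f(w)-r_0\|w\|\le f(0)$. This bounds $w$, and hence $z=Lw-\nabla f(w)+N(z)$. So $\{\|N\|\le r_0\}$ is compact. The zeros of $N$ are isolated, so there are finitely many.

*A sparse minimizer $a$ at level $\lambda'$ forces a zero with $\tau\le\lambda'$.* Take $g=f+\frac\gamma2\|\cdot-a\|^2$. The continuous function $\tau(z_g(\lambda))-\lambda$ is nonnegative at $0$. It is nonpositive at $\lambda'$, where $x_g=a$. At a root, (F3) gives
$$\|N(z_g)\|\le\sqrt{2\gamma(F(a;\lambda')-\inf f)}.$$
Let $\gamma\to0$ and use compactness.

Taking $a=0$ and $\lambda'=\|\nabla f(0)\|$ shows that zeros exist. Let $\lambda_\star>0$ be their least level. No sparse minimizer exists below it. Among zeros of level $\lambda_\star$, choose $z_\star$ with the largest $\Omega(w_\star)$, and let $J$ be the derivative there. Let $S$ be the $\kappa$ active blocks of $w_\star$, and let $Q$ project onto the other blocks.

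*Sparse minimizers exist just above $\lambda_\star$.* For small $s>0$, consider the map
$$z\mapsto z-J^{-1}(N(z)-sQz).$$
It sends the ball of radius $2s\|J^{-1}\|(1+\|z_\star\|)$ about $z_\star$ into itself. Brouwer's theorem gives $z_s=z_\star+O(s)$ with $N(z_s)=sQz_s$.

Put $w_s=T(z_s)$ and $\lambda_s=\tau(z_s)$. The support of $w_s$ is $S$. On $S$, the vector $-\nabla f(w_s)$ agrees with the probe's $u$. Off $S$, it equals $(1-s)z_s$, whose block norms there are at most $(1-s)\lambda_s$. Thus $w_s$ minimizes $F(\cdot;\lambda_s)$, and convexity gives
$$F(w;\lambda_s)-F(w_s;\lambda_s)\ge\lambda_s\Omega(w)+\langle\nabla f(w_s),w\rangle\ge s\lambda_s\,\Omega(Qw)\quad\text{for all }w.\tag{8}$$

Since $w_s$ is sparse, $\lambda_s\ge\lambda_\star$. By cocoercivity of $\nabla f$ and monotonicity of $\partial\Omega$, minimizers at the same level have the same gradient. But $\nabla f(w_\star)$ has $\kappa+1$ blocks of norm $\lambda_\star$, whereas $\nabla f(w_s)$ has only $\kappa$ blocks of norm $\lambda_s$. So $\lambda_s>\lambda_\star$.

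*Uniqueness.* Let $(w',\lambda_\star)$ be stable. Optimality of $w'$ and the choice of $z_\star$ give
$$F(w';\lambda_s)-F(w_s;\lambda_s)\le(\lambda_s-\lambda_\star)\big(\Omega(w_\star)-\Omega(w_s)\big)=O(s^2).$$
By (8), $Qw'=0$. The segment $[w_\star,w']$ then consists of sparse minimizers with the same gradient, and each forms a stable pair with $\lambda_\star$. There are finitely many zeros, so $w'=w_\star$.

*Conclusion.* Differentiability gives $\|z-z_\star\|\le2\|J^{-1}\|\,\|N(z)\|$ in a neighborhood of $z_\star$. By compactness and uniqueness, the set $\{\tau\le\lambda_\star+r,\ \|N\|\le r\}$ lies in this neighborhood for all small $r$. Taking $r=\lambda_s-\lambda_\star$ with $s$ small gives (R1) and (R2).

Finally, perturbing the largest block of $z_\star$ leaves $\tau$ fixed. By (F1), the least singular value of $J$ is at most $2$, so $\Gamma=2\|J^{-1}\|\ge1$. $\square$

### A.8 Proof of Theorem 4

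**(a)** Choose a unit vector $e$ with $\|J^{-1}e\|=\Gamma/2$. Let $v=\sigma e/\sqrt t$, and let the oracle noise be $\sigma\xi e$ with independent standard normal $\xi$. The transcripts under $f$ and $f_v$ have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The Brouwer argument of Appendix A.7 gives a solution of $N(z)=v$ tending to $z_\star$. The solution set is compact by coercivity, and its points of least level have $\tau\le\lambda_\star+r$. By (R1) and differentiability, they all equal $z_\star+J^{-1}v+o(\|v\|)$. They are thus at distance at least $\delta=\Gamma\sigma/(4\sqrt t)$ from $z_\star$.

On one of the two losses, the output therefore has error at least $\delta/2$ with probability at least $1/4$. This gives mean-square error at least $\delta^2/16$. For $\lambda_\star$, note that $\tau$ has a unit gradient at $z_\star$, and repeat the argument with $e$ parallel to $J^{-\top}\nabla\tau(z_\star)$.

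**(b)** We embed a noisy binary search, as Foster et al. (2019) do for gradient minimization. Fix a smooth $\chi:\mathbb R\to[-1,1]$ equal to $1$ on $(-\infty,-1]$ and to $-1$ on $[1,\infty)$. For $\epsilon\le1/8$ and $\theta\in[1/4,1/2]$, let
$$f^\theta(w)=\tfrac12(w_1+w_2)^2+\tfrac12w_2^2-w_1-w_2+c\epsilon^2\sin(w_2/\epsilon)\,\chi\big((w_1-\theta)/\epsilon\big).$$
Choose an absolute $c\in(0,1]$ so that the last term has gradient norm at most $\epsilon$ and Hessian norm at most $1/8$. The quadratic part has Hessian eigenvalues $(3\pm\sqrt5)/2$. So $f^\theta$ is $\frac14$-strongly convex and $3$-smooth.

Consider a balanced probe with residual $v$. It has $w_1w_2=0$ and $|u_1|=|u_2|=\lambda$. If $|w_1-\theta|\ge\epsilon$, there are four cases.

- If $w_2=0$ and $w_1\le\theta-\epsilon$, both partial derivatives are negative and differ by $c\epsilon$. Hence $|v_1|+|v_2|\ge c\epsilon$.
- If $w_2=0$ and $w_1\ge\theta+\epsilon$, then $u_1=\lambda\ge u_2$. Hence $v_1-v_2\ge c\epsilon$.
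- If $w_1=0<w_2$, then $u_2=\lambda\ge u_1$. Hence $v_2-v_1\ge w_2+c\epsilon\cos(w_2/\epsilon)\ge c\epsilon$.
- If $w_1=0>w_2$, then $v_2\le-1+c\epsilon\le-c\epsilon$.

Thus $\|v\|^2\ge c^2\epsilon^2/2$ unless $|w_1-\theta|<\epsilon$.

Take $M\ge1/(8\epsilon)$ values of $\theta$ spaced $2\epsilon$ apart, and noise $\mathcal N(0,I/2)$. Any two transcripts have divergence at most $4t\epsilon^2$. By Fano's inequality, some $\theta$ has
$$\mathbb P\big(|w_1-\theta|\ge\epsilon\big)\ge1-\frac{4t\epsilon^2+\log2}{\log M}.$$
For $\epsilon^2=(\log t)/(32t)$ and large $t$, this is at least $1/2$. Hence $\mathbb E\|N(z)\|^2\ge c^2(\log t)/(128t)$. $\square$
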